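# A Short Proof of Cluster Recovery for Differentially Private Federated $k$-Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedDP-KMeans (Scott, Lampert and Saulpic, 2025) clusters distributed data under differential privacy with the help of a few server-side points. Its main theorem says that, on a separated Gaussian mixture, the centers converge exponentially fast and the true clusters are found after $O(\log n)$ rounds. The known proof rests on deep results about spectral clustering. We give a short proof from standard tail bounds, which shows more: the clustering is already exact after initialization. The published statement is false in some parameter ranges. We therefore prove a corrected statement, show that none of the corrections can be dropped, and recover the published bound in low dimension.

## 1 Introduction

Clustering sensitive data held by many clients is hard because every look at the data costs both communication and privacy. Scott, Lampert and Saulpic (2025), henceforth SLS, address this with an initialization that uses a small dataset on the server, followed by noisy Lloyd iterations.

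Their analysis has many layers. It takes guarantees for noisy PCA from Dwork et al. (2014) and Kamath et al. (2019). It refines the initial centers with a theorem of Awasthi and Sheffet (2012). It then uses two theorems of Kumar and Kannan (2010), to contract the error and to count misclassified points.

None of these results is needed. Because of the privacy noise, a low-dimensional subspace computed by the server is almost independent of each single sample. Inside such a subspace, every cluster lies in a small ball. The triangle inequality then shows that no point is ever misclassified, so there is no convergence to analyze.

Our contributions are the following:

- We prove the recovery theorem with one probabilistic lemma and three short deterministic ones.
- We remove the term $2^{-T}$ from the error, and obtain exact recovery in three rounds of communication instead of $O(\log n)$.
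- We give counterexamples to the statement as printed, including one for each correction that we make.

## 2 Background

**$k$-means clustering.** Centers $x_1,\dots,x_k$ induce a clustering by sending each point to its nearest center. Their cost on a weighted point set is the weighted sum of squared distances to the nearest center. An $\alpha$-approximation has at most $\alpha$ times the optimal cost.

**Privacy noise.** For a query of sensitivity $S$, the Laplace mechanism adds noise of scale $S/\varepsilon$. The Gaussian mechanism adds noise of standard deviation $s(\varepsilon,\delta)S$ to each coordinate, where
$$s(\varepsilon,\delta)=\sqrt{2\log(1.25/\delta)}\,/\,\varepsilon .$$
This calibration is meant for $\varepsilon\le1$. We assume $\varepsilon\le 1$ and $\delta\le1/2$, so that $s(\varepsilon,\delta)\ge1$.

**Notation.** Logarithms are natural, matrix norms are spectral unless marked, and $\Pi_V$ is the orthogonal projection onto $V$.

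## 3 Method

We recall the algorithm of SLS. The clients hold $n\ge2$ points of $\mathbb R^d$, the columns of $P$. The server holds a set $Q$, and $\Delta$ is a bound on the norms of all points. The server sees only noisy sums over all clients, so the split of $P$ among them plays no role. We give each stage the budget $\varepsilon$; using fixed fractions of $\varepsilon$ changes only constants.

### 3.1 FedDP-Init

**Step 1.** The server receives $M=PP^T+E$. Here $E$ is symmetric, with independent $\mathcal N(0,s(\varepsilon,\delta)^2\Delta^4)$ entries on and above the diagonal. Let $\Pi$ project onto the top $k$ eigenvectors of $M$, with $\Pi=I$ if $d\le k$.

**Step 2.** Each $p\in P$ votes for the point of $\Pi Q$ nearest to $\Pi p$. The weight of $\Pi q$ is its number of votes plus noise $\eta_q\sim\mathrm{Lap}(1/\varepsilon)$.

**Step 3.** The server computes an $\alpha$-approximate solution $\xi_1,\dots,\xi_k\in\operatorname{range}\Pi$ for the weighted set $\Pi Q$, where $\alpha$ is a constant. Negative weights are set to zero, so that the approximation ratio is meaningful. Each $p$ joins the cluster $S_i$ of the $\xi_i$ nearest to $\Pi p$. The output is $\nu_1^0,\dots,\nu_k^0$, given for $t=0$ by
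$$\nu_i^t=\frac{\gamma_i^t+\sum_{p\in S_i}p}{\ell_i^t+|S_i|}.$$
The noise is $\gamma_i^0\sim\mathcal N(0,s(\varepsilon,\delta)^2\Delta^2I)$ and $\ell_i^0\sim\mathrm{Lap}(1/\varepsilon)$. We call this update *round $0$*.

### 3.2 FedDP-Lloyds

In round $t=1,\dots,T$, the sets $S_i$ are the clusters induced by $\nu^{t-1}$. The same formula gives $\nu^t$, with $(\varepsilon/T,\delta/T)$ in place of $(\varepsilon,\delta)$ in the noise.

Since $\|p-\xi_i\|^2=\|\Pi p-\xi_i\|^2+\|p-\Pi p\|^2$, round $0$ is also an ordinary Lloyd round, started from $\xi$.

## 4 Theoretical analysis

The points of $P$ are independent samples from $\sum_{i=1}^k w_i\,\mathcal N(\mu_i,\Sigma_i)$, with $k\ge2$. Let $G_i$ be the set of samples from component $i$, and $\bar\mu_i$ their average. Put
$$\sigma^2=\max_i\|\Sigma_i\|>0,\qquad R=\sigma\sqrt k\,\log n,\qquad R_i=R/\sqrt{w_i}.$$
Thus $\sigma$ is the $\sigma_{\max}$ of SLS, which their proofs treat as a standard deviation.

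**Definition 1 (Separation).** The mixture is *separated* if $\|\mu_i-\mu_j\|\ge cR_i$ for all $i\ne j$, where $c$ is a sufficiently large constant.

The set $Q$ contains one sample $q_i$ from each component, independent of $P$. Its other points are arbitrary. Gaussians are unbounded, so the bound $\Delta$ means that $P\cup Q\subset B(0,\Delta)$ with probability at least $1-\beta$, for some $\beta<1/2$. SLS make two further assumptions:
$$\text{(A1)}\quad \Delta=O\Big(\frac{k\log^2 n\,\sqrt d\,\sigma}{\varepsilon w_{\min}}\Big),\qquad\qquad \text{(A2)}\quad |Q|\le\frac{\varepsilon nk\sigma^2}{\Delta^2}.$$

**The published statement.** Theorem 3 of SLS assumes separation, (A1), (A2) and
$$n\ge\zeta_1\frac{k\log^3n\,\sqrt d\,\sigma}{\varepsilon^2w_{\min}^2}.\tag{1}$$
It asserts that, with high probability, the clustering is exact after $O(\log n)$ rounds and
$$\|\mu_i-\nu_i^T\|\le\zeta_2\Big(2^{-T}\sqrt{\frac{n\sigma^2}{|G_i|}}+\frac{T\Delta\log n}{\varepsilon nw_{\min}}\Big).\tag{2}$$
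Both assertions are false as printed (Appendix D), for three reasons.

1. The centers approach $\bar\mu_i$, and (2) leaves no room for the sampling error $\|\bar\mu_i-\mu_i\|$.
2. The noise is $d$-dimensional. We replace $\log n$ in (2) by
$$\Lambda=\log n+\sqrt{(d+\log n)\log\big(2(T+1)/\delta\big)}.$$
3. Condition (1) does not keep the noise below the signal. It even becomes vacuous when the data are scaled down. We replace it by
$$n\ge\frac{\Lambda}{\varepsilon}\max\Big\{\frac{\Delta^2}{R^2},\ \frac{(T+1)\Delta}{R\sqrt{w_{\min}}}\Big\}.\tag{3}$$

The two terms of (3) control the noise in Step 1 and in the Lloyd rounds, respectively.

**Theorem 2.** *Suppose that the mixture is separated and that (A2) and (3) hold. With probability at least $1-\beta-O(1/n)$, the centers can be numbered so that, for all $0\le t\le T$ and all $i$:*

*(a) the clustering induced by $\nu_1^t,\dots,\nu_k^t$ is $G_1,\dots,G_k$;*

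*(b) $\displaystyle\|\nu_i^t-\bar\mu_i\|=O\Big(\frac{(T+1)\Delta\Lambda}{\varepsilon nw_i}\Big)$;*

*(c) $\displaystyle\|\bar\mu_i-\mu_i\|=O\Big(\sigma\sqrt{\frac{d+\log n}{|G_i|}}\Big)$.*

Assumption (A1) is not needed. The published bound follows in the range where its noise term has the right order. This range includes $d=O(\log n)$ with $\delta\ge n^{-O(1)}$.

**Corollary 3.** *Suppose that $\Lambda\le K\log n$ for a constant $K$.*

*(i) On the event of Theorem 2, inequality (2) holds with $\bar\mu_i$ in place of $\mu_i$. It holds with $\mu_i$ itself when $4^T(d+\log n)\le n$.*

*(ii) If also $T\le K\log n$, and $c$ is large in terms of $K$, then (3) follows from separation and (A2).*

The proofs are in Appendices A to C.

## 5 Related Work

The closest work is SLS, and we know of no other proof of their theorem. Kamath et al. (2019) and Bie et al. (2022) analyze other private algorithms for separated mixtures. Without privacy, Lloyd's algorithm is analyzed by Kumar and Kannan (2010), Awasthi and Sheffet (2012) and Lu and Zhou (2016). Zhang and Zhou (2022) handle the dependence of a spectral projection on the samples by leave-one-out perturbation bounds.

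The idea of using privacy to break this dependence is due to McSherry (2014). Kamath et al. (2019) apply it to the PCA projection, and SLS sketch the same step. The change of measure in our Lemma 4 is the order-2 case of Proposition 10 in Mironov (2017). Lemma 5 adapts an argument of Achlioptas and McSherry (2005), whose noisy version is Lemma 3.1 of Kamath et al. (2019). Lemma 6 follows the standard argument from low cost to nearby centers, used by both Awasthi and Sheffet (2012) and SLS.

Our contribution is to apply McSherry's idea to two more subspaces. The span of the noisy cluster sums replaces the whole convergence analysis. The span of the top $k+1$ eigenvectors replaces the spectral bounds on the data matrix.

## 6 Conclusion

The noise that makes FedDP-KMeans private also makes it easy to analyze, and every assignment it computes is exact. This agrees with the experiments of SLS, where the best runs seldom use any Lloyd round after initialization. We have treated the algorithm of their main theorem. We do not treat the variant in their Appendix D, which adds preprocessing rounds in order to remove (A1) and (A2).

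## A Technical preliminaries

In Appendices A to C, the constants in $O(\cdot)$ do not depend on $c$.

We have $\|\mu_i\|\le\Delta$, since otherwise $q_i$ would leave $B(0,\Delta)$ with probability at least $1/2$. Separation, (A2) and $|Q|\ge k$ then give
$$2\Delta\ge cR_i,\qquad \Delta^2\le\varepsilon n\sigma^2,\qquad\text{and hence}\qquad nw_i\ge\tfrac14c^2k\log^2n.\tag{4}$$
So $k\le n$, and $n$ is large because $c$ is. In particular $R\ge5\sigma\sqrt{k+\log n}$. Also, (3) implies $T+1\le n$.

### A.1 Tail bounds

We use four standard facts.

- **(T1)** A centered Gaussian $g$ in dimension at most $m$, with covariance $\preceq\tau^2I$, satisfies $\Pr[\|g\|>\tau(\sqrt m+u)]\le e^{-u^2/2}$.
- **(T2)** A symmetric $d\times d$ matrix with independent $\mathcal N(0,\tau^2)$ entries on and above the diagonal has norm $O(\tau(\sqrt d+u))$, except with probability $4e^{-u^2}$ (Vershynin, 2018, Corollary 4.4.8).
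- **(T3)** The absolute values of $m$ independent $\mathrm{Lap}(b)$ variables sum to at most $2b(m+u)$, except with probability $e^{-u}$. This is Markov's inequality with $\mathbb E\,e^{|\mathrm{Lap}(b)|/2b}=2$.
- **(T4)** A binomial variable with mean $m$ lies in $[m/2,2m]$, except with probability $2e^{-m/8}$.

By a union bound, the following hold for all $i$ and $t$ with probability $1-O(1/n)$:
$$nw_i/2\le|G_i|\le2nw_i,\tag{5}$$
$$\|E\|=O(\Delta^2\Lambda/\varepsilon)=O(nR^2),\tag{6}$$
$$\sum_{q\in Q}|\eta_q|\le\frac{2(|Q|+\log n)}{\varepsilon}\le\frac{2n\sigma^2(k+\log n)}{\Delta^2}\le\frac{nR^2}{\Delta^2},\tag{7}$$
$$\|\gamma_i^t\|+\Delta|\ell_i^t|=O\big((T+1)\Delta\Lambda/\varepsilon\big)=O(nw_iR_i).\tag{8}$$
Here (5) uses (4), and (7) uses (A2) and (4). The last steps of (6) and (8) use the two terms of (3).

### A.2 Good subspaces

Call a subspace $W$ *good* if it contains $\mu_1,\dots,\mu_k$ and
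$$\|\Pi_Wp-\mu_i\|\le R\qquad\text{for all } i \text{ and all } p\in G_i\cup\{q_i\}.$$

**Lemma 4.** *Condition on the component labels of the client points $p_1,\dots,p_n$. Let $Y=\gamma+\sum_jf_j(p_j)$, where $\gamma\sim\mathcal N(0,\tau^2I)$ is independent of the data and the fixed maps $f_j$ satisfy $\|f_j(x)\|\le\tau$ on $B(0,\Delta)$. Let $W(Y)$ be spanned by the means and by at most $k+1$ vectors computed from $Y$. Then*
$$\Pr\big[P\subset B(0,\Delta)\text{ and }W(Y)\text{ is not good}\big]\le4n^{-3}.$$

*Proof.* Fix a sample $p$ from component $i$. Let $v$ be its contribution to $Y$, with $v=0$ if $p=q_i$. Put
$$Y'=Y-v,\qquad A=\{y:\|\Pi_{W(y)}(p-\mu_i)\|>R\}.$$
The variable $Y'$ is independent of $p$, and $\dim W(Y')\le2k+1$. Since $R\ge\sigma(\sqrt{2k+1}+4\sqrt{\log n})$, fact (T1) gives $\Pr[Y'\in A]\le n^{-8}$.

Now condition on all the data, and suppose that $\|v\|\le\tau$. Then $Y$ and $Y'$ are Gaussians with covariance $\tau^2I$ whose means differ by $v$. Their density ratio $\rho$ satisfies $\mathbb E\,\rho(Y')^2=e^{\|v\|^2/\tau^2}\le e$. By Cauchy–Schwarz,
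$$\Pr[Y\in A\mid\text{data}]=\mathbb E\big[\rho(Y')\mathbf 1_{Y'\in A}\mid\text{data}\big]\le\sqrt{e\,\Pr[Y'\in A\mid\text{data}]}.$$
Averaging with Jensen's inequality gives $\Pr[Y\in A,\ \|v\|\le\tau]\le\sqrt e\,n^{-4}$. Sum over the $n+k\le2n$ samples. ∎

We apply the lemma to the following $T+2$ subspaces. In each case its hypothesis holds because $s\ge1$.

- $V$ is spanned by the means and the top $k+1$ eigenvectors of $M$ (all of them if $d\le k$). Here $Y$ is the upper triangle of $M$, and a point $p$ contributes a vector of norm at most $\|p\|^2$.
- $V_t$, for $0\le t\le T$, is spanned by the means and the $k$ vectors $\gamma_i^t+\sum_{p\in G_i}p$. Here $Y$ is the concatenation of these vectors, and $p$ contributes a vector of norm $\|p\|$.

Note that $V_t$ is defined from the true clusters, whatever the algorithm does.

From now on we assume that $P\cup Q\subset B(0,\Delta)$, that (5)–(8) hold, and that $V,V_0,\dots,V_T$ are good. This event has probability at least $1-\beta-O(1/n)$.

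## B Part 1: The server finds every mean

**Lemma 5.** *For every $i$, $\|\mu_i-\Pi\mu_i\|=O(R_i)$.*

*Proof.* We may assume $d>k$. Let $\lambda$ be the $(k+1)$-th largest eigenvalue of $M$. The span of the top $k+1$ eigenvectors contains a unit vector $u$ orthogonal to all $k$ means. Since $u\in V$ and $V$ is good, $|\langle u,p\rangle|\le R$ for all $p\in P$. Hence
$$\lambda\le u^TMu\le nR^2+\|E\|.$$

Let $h=\|\mu_i-\Pi\mu_i\|$, and suppose that $h>R$. The unit vector $v=(\mu_i-\Pi\mu_i)/h$ lies in $V$ and has $\langle v,\mu_i\rangle=h$. So $\langle v,p\rangle\ge h-R$ for all $p\in G_i$. Also, $v$ is orthogonal to the top $k$ eigenvectors, so $v^TMv\le\lambda$. Therefore
$$|G_i|(h-R)^2\le v^TPP^Tv\le nR^2+2\|E\|.$$
Now (5) and (6) give $h=O(R_i)$. ∎

**Lemma 6.** *For every $i$, some $\xi_j$ is within $O(R_i)$ of $\Pi\mu_i$.*

*Proof.* Since $\operatorname{range}\Pi\subset V$, both $\Pi G_i$ and $\Pi q_i$ lie within $R$ of $\Pi\mu_i$. So each $p\in G_i$ votes for a point within $2R$ of $\Pi p$, and that point lies in $B_i=B(\Pi\mu_i,3R)$.

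By (7), the weights differ from the vote counts by at most $N=nR^2/\Delta^2$ in total. Setting negative weights to zero only reduces this difference. It follows that:

- the centers $\Pi\mu_1,\dots,\Pi\mu_k$ have cost at most $9nR^2+4\Delta^2N=13nR^2$;
- the ball $B_i$ has weight at least $|G_i|-N\ge nw_i/4$, since $N\le4nw_i/c^2$ by (4).

If the nearest $\xi_j$ is at distance $h>3R$ from $\Pi\mu_i$, then
$$\tfrac14nw_i\,(h-3R)^2\le\operatorname{cost}(\xi)\le13\alpha nR^2.$$
So $h=O(R_i)$. ∎

By the two lemmas, each $\mu_i$ has a center within $O(R_i)\le cR_i/4$. No center serves two means, because $\|\mu_i-\mu_j\|\ge c(R_i+R_j)/2$. We may thus number the centers so that
$$\|\xi_i-\mu_i\|\le cR_i/4\qquad\text{for all } i.\tag{9}$$
We fix this numbering (or any numbering, if none satisfies (9)) before the noise $(\gamma_i^t,\ell_i^t)$ is drawn. That noise is i.i.d. over $i$, so its law and its independence from the data are unaffected.

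## C Part 2: Every round is exact

**Lemma 7.** *If $x_1,\dots,x_k$ lie in a good subspace $W$ and $\|x_i-\mu_i\|\le cR_i/4$ for all $i$, then they induce the clustering $G_1,\dots,G_k$.*

*Proof.* Let $p\in G_i$ and $j\ne i$. By Pythagoras, it suffices to compare distances from $p'=\Pi_Wp$. Since $\|p'-\mu_i\|\le R$,
$$\|p'-x_j\|-\|p'-x_i\|\ \ge\ \|\mu_i-\mu_j\|-2R-\tfrac c4(R_i+R_j)\ \ge\ \tfrac c4(R_i+R_j)-2R\ >\ 0.\qquad∎$$

*Proof of Theorem 2.* By (9) and Lemma 7 with $W=V$, round $0$ uses the true clusters.

Suppose that round $t$ uses the true clusters. Then $\nu_i^t\in V_t$, and
$$\nu_i^t-\bar\mu_i=\frac{\gamma_i^t-\ell_i^t\bar\mu_i}{|G_i|+\ell_i^t}.$$
By (8) and (4), $|\ell_i^t|=O(nw_i/c)$, so the denominator is at least $nw_i/4$. Since $\|\bar\mu_i\|\le\Delta$, the estimate (8) gives (b), and also $\|\nu_i^t-\bar\mu_i\|=O(R_i)$.

Because $V_t$ is good, averaging over $G_i$ gives $\|\Pi_{V_t}\bar\mu_i-\mu_i\|\le R$. Hence
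$$\|\nu_i^t-\mu_i\|\le\|\Pi_{V_t}(\nu_i^t-\bar\mu_i)\|+\|\Pi_{V_t}\bar\mu_i-\mu_i\|=O(R_i)\le cR_i/4.$$
Lemma 7 with $W=V_t$ gives (a). So round $t+1$ also uses the true clusters, which completes the induction.

Finally, given the labels, $\bar\mu_i-\mu_i\sim\mathcal N(0,\Sigma_i/|G_i|)$. So (c) holds for all $i$ with probability $1-O(1/n)$, by (T1). ∎

*Proof of Corollary 3.* (i) For $T\ge1$, the bound (b) is at most a constant times the second term of (2). For $T=0$, (4) gives $\Delta/(\varepsilon n)\le\sigma^2/\Delta\le\sigma^2/R_i$. So (b) is $O(\sigma/\sqrt{w_i})$, which by (5) is at most a constant times the first term. That term also absorbs (c) when $4^T(d+\log n)\le n$.

(ii) Since $|Q|\ge2$, assumption (A2) gives $n\ge2\log^2n\cdot\Delta^2/(\varepsilon R^2)$. By (4), the right side of (3) is at most $\Lambda\max\{1,2(T+1)/c\}\cdot\Delta^2/(\varepsilon R^2)$. For large $c$, and hence large $n$, we have $\Lambda\max\{1,2(T+1)/c\}\le2\log^2n$. ∎

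## D Why the corrections are needed

This appendix is not used in the proofs above. Take $k=2$, equal weights, identity covariances, means $\pm\mu$ with $\|\mu\|=c\log n$, and $Q=\{q_1,q_2\}$. Fix $\delta$ and let $n\to\infty$. Unless stated otherwise, $\varepsilon=1$. In each example, separation, (A1), (A2) and (1) hold by direct substitution. The notation $\tilde O$ hides powers of $\log n$.

**The sampling error is needed.** Let $d=1$, $\Delta=2c\log n$ and $T=\lceil\log_2n\rceil$. Theorem 2 gives $|\nu_i^T-\bar\mu_i|=\tilde O(1/n)$, and the right side of (2) is also $\tilde O(1/n)$. But $|\bar\mu_i-\mu_i|\ge n^{-1/2}$ with constant probability.

**$\Lambda$ cannot be replaced by $\log n$.** Let $d=\lceil\sqrt n\rceil$, $\Delta=2\sqrt d$ and $T=\lceil\log_2n\rceil$. With high probability, the last noisy counts are at most $2n$ in absolute value. Given everything except the last Gaussian noise, each center is then Gaussian with standard deviation at least $T\Delta/(2n)$ per coordinate. So its distance from every $\mu_i$ and $\bar\mu_i$ is $\Omega(T\Delta\sqrt d/n)$ with high probability. The bound (2) claims $O(T\Delta\log n/n)$.

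**The first term of (3) is needed.** Let $d=\lceil n^{3/4}\rceil$, $\Delta=2\sqrt d$ and $T=0$. Only the first term of (3) exceeds $n$. Draw the direction $\theta$ of $\mu$ uniformly at random. Write the points as $\pm\mu+z_j$, and let $Z$ have columns $z_j$. Then
$$PP^T=ZZ^T+D,\qquad D=n\mu\mu^T+\mu y^T+y\mu^T,\qquad y=\textstyle\sum_j\pm z_j.$$
With high probability $\|y\|\le n$, and so $\|D\|_F=\tilde O(n)$.

A projection computed from $ZZ^T+E$ is independent of $\theta$. It maps $\theta$ to a vector longer than $n^{-0.1}$ with probability $\exp(-\Omega(n^{0.55}))$. The entries of $E$ have standard deviation at least $d$, so restoring $D$ by the change of measure in Lemma 4 costs a square root and a factor $\exp(\tilde O(n^{0.5}))$. Hence, for some fixed $\theta$, we have $\|\Pi\mu\|=o(1)$ with high probability.

Step 3 cuts $P$ by a hyperplane whose normal lies in $\operatorname{range}\Pi$, if it cuts $P$ at all. Each side therefore has the same probability under both components, up to $o(1)$. Over all half-spaces, empirical and true probabilities differ by $O(\sqrt{d/n})=o(1)$ in expected supremum (Vershynin, 2018, Theorem 8.3.23). So the larger side contains equally many points of $G_1$ and $G_2$, up to $o(n)$.

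The center of that side has $\theta$-coordinate $o(\log n)$. It is thus at distance $\Omega(\log n)$ from all the means, population or empirical. But (2), (b) and (c) are all $O(1)$ here.

**The second term of (3) is needed.** Let $d=1$, $\varepsilon=n^{-1/4}$, $\Delta=n^{1/4}$ and $T=\lceil n^{5/8}\rceil$. Only the second term of (3) exceeds $n$. In round $T-1$, the noisy counts are at most $2n$ in absolute value with high probability. The midpoint of the two centers is then conditionally Gaussian, with standard deviation at least $n^{1/8}/4$.

With high probability this midpoint falls outside the range of the data, which has length $O(\log n)$. One cluster is then empty in round $T$. Its center is $\gamma_i^T/\ell_i^T$, whose absolute value is at least $\Delta=n^{1/4}$ with constant probability. But (2), (b) and (c) are all $\tilde O(n^{1/8})$ here.

**Exact recovery also fails under (1).** Fix a large $n$ and any $T$. Place the first example on the first axis of $\mathbb R^d$, and multiply the data and $\Delta$ by $d^{-1/2}$. The printed hypotheses then hold for every $d$.

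Measure lengths in units of $\sigma$. The final centers $\nu_1,\nu_2$ can split data lying in $B(0,\Delta)$ only if
$$\big|\|\nu_1\|^2-\|\nu_2\|^2\big|\le2\Delta\,|\langle\nu_1-\nu_2,e_1\rangle|.$$
The right side and the noisy counts are bounded in probability, uniformly in $d$. Condition on everything except the last $d-1$ coordinates of $\gamma_1^T$. These contribute to $\|\nu_1\|^2$ a $\chi^2_{d-1}$ variable, multiplied by a fixed constant and divided by the squared noisy count. The density of $\chi^2_{d-1}$ tends to zero uniformly as $d\to\infty$. So the probability that the data lie in $B(0,\Delta)$ and are split into two clusters tends to zero.
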